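# How Closely Can Independent Weights Imitate Efron's Bootstrap?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Efron's bootstrap (Efron [5]) attaches multinomial weights to the observations, and many of its variants replace these by independent ones. Haeusler, Mason and Newton [7] found that iid weights follow Efron's bootstrapped mean one Edgeworth term further than usual if their distribution may depend on the data. Here we ask where this improvement stops.

We show that it stops at a finite order for every nondegenerate population with a finite fourth moment, however the weights are distributed. The order is bounded in terms of the kurtosis alone. Under further moment, smoothness and nondegeneracy conditions we find the best possible rate and weights which attain it.

To fix notation, let $X_1,\dots,X_n$ have sample mean $\bar X_n$ and sample variance $\sigma_n^2=n^{-1}\sum_i(X_i-\bar X_n)^2>0$, and put $x_i=(X_i-\bar X_n)/\sigma_n$. Write $m_{n,j}$ and $\kappa_{n,j}$ for the moments and cumulants of the empirical distribution of the $x_i$. We call $m_{n,4}$ the sample kurtosis, without subtracting 3. Given the data, let $H_n^*$ and $H_n^G$ be the distribution functions of

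$$(1.1)\qquad n^{-1/2}\sum_{i=1}^n M_{n,i}x_i\qquad\text{and}\qquad n^{-1/2}\sum_{i=1}^n Y_ix_i,$$

where the $M_{n,i}$ are Efron's multinomial weights and the $Y_i$ are iid with distribution $G$. Our object is

$$(1.2)\qquad d_n=\inf_G\ \sup_{-\infty<t<\infty}|H_n^G(t)-H_n^*(t)|.$$

The infimum is taken after the data are seen, over all distributions on the line. No moment or smoothness condition is placed on $G$, and any scale factor depending on the data can be absorbed into it. Weights divided by their own sum or sample standard deviation are dependent and are not covered. We set $d_n=0$ if $\sigma_n=0$, and work on a complete probability space so that $d_n$ is measurable.

## 2 Matching Efron's bootstrap with iid weights

The $j$th cumulants of the two sums in (1.1), when they exist, are $n^{1-j/2}\kappa_{n,j}$ and $n^{1-j/2}m_{n,j}\kappa_j(Y_1)$. They agree when

$$(2.1)\qquad m_{n,j}\,\kappa_j(Y_1)=\kappa_{n,j}.$$

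For $j=2,3$ this asks for unit variance and unit skewness, the condition familiar from the wild bootstrap of Liu [11] and Mammen [12]. The case $j=4$ was treated in [7], where weights satisfying all three conditions are constructed for $m_{n,4}\ge 3/2$. Under regularity conditions the two bootstraps then differ by order $n^{-3/2}$.

Expansions for more general weights, and the choice of their first few moments, are studied by Hall and Mammen [8] and Barbe and Bertail [3]. For Poisson schemes see Babu, Pathak and Rao [2], and for moment matching in many dimensions see Deng and Zhang [4] and Zhilova [16]. We know of no earlier treatment of (2.1) for all $j$, and of no earlier lower bound for (1.2).

Our first result holds for individual data sets.

**THEOREM 2.1.** *For every $B<\infty$ there are $r=r(B)<\infty$ and $n_0=n_0(B)$ such that*

$$d_n\ge n^{-r}$$

*for every data set with $n\ge n_0$, $m_{n,4}\le B$ and $|m_{n,3}|\ge n^{-2}$. Moreover, $P(d_n\ge n^{-r})\to1$ for iid samples from any nondegenerate distribution with kurtosis less than $B$, whether skewed or not.*

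Some condition on $m_{n,3}$ is needed in the first assertion. If half of the $x_i$ equal $1$ and half equal $-1$, then random signs reproduce Efron's bootstrap exactly.

To describe the exact rate, suppose that the data are iid with distribution $F$. Let $m_j$ and $\kappa_j$ be the moments and cumulants of the standardized $X_1$, and put

$$\gamma_1=0,\qquad \gamma_j=\kappa_j/m_j\quad(j\ge2).$$

Let $y_0=1,y_1,y_2,\dots$ be the formal moments belonging to the cumulants $\gamma_j$, and set

$$D_k=\det(y_{i+j})_{0\le i,j\le k}.$$

Then $D_1=1$ and $D_2=2-3/m_4$. The threshold $3/2$ of [7] is therefore the first of a sequence of conditions.

**THEOREM 2.2.** *Let $k\ge2$. Assume that $F$ is nondegenerate, $EX_1^{2k}<\infty$, and $m_3,m_5,\dots,m_{2k-1}$ are nonzero.*

*(a) If $D_1,\dots,D_{k-1}>0$ and Cramér's condition $\limsup_{|t|\to\infty}|Ee^{itX_1}|<1$ holds, then almost surely $d_n=O(n^{1-k})$. This rate is achieved by weights drawn from a mixture of $k$ normal distributions.*

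*(b) If $D_k<0$, then almost surely $\liminf_n n^{k-1}d_n>0$.*

*For every $k\ge2$ there is an $F$ satisfying all the hypotheses of both (a) and (b).*

Under these hypotheses the optimal rate is an integer power of $1/n$. For a skewed population satisfying Cramér's condition with $m_4<3/2$ it is exactly $1/n$, so no choice of iid weights gets around the threshold. If instead $m_4>3/2$, $m_5\ne0$ and $m_6<\infty$, the order $n^{-3/2}$ improves to $O(n^{-2})$. For exponential data the optimal rate turns out to be $n^{-3}$. These rates measure the distance between the two resampling schemes, not the error of either as an estimator.

We do not determine the exact rate when an odd moment or the deciding determinant vanishes. Also, $r(B)$ comes from a compactness argument and is not explicit. By Theorem 2.2 it must tend to infinity with $B$.

Sections 3 and 4 treat the population form of (2.1). Section 5 derives the lower bounds, and Section 6 constructs the optimal weights. Throughout, $c$ and $C$ are positive constants which may change from line to line. A prime on a random variable denotes an independent copy, and $M_Z(z)=Ee^{zZ}$.

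## 3 The cumulant equations of all orders

The obstruction behind Theorem 2.1 is the following.

**THEOREM 3.1.** *Let $X$ and $Y$ have mean zero, variance one and all moments. If*

$$(3.1)\qquad \kappa_j(X)=\kappa_j(Y)\,EX^j\qquad\text{for all } j\ge2,$$

*then $|\kappa_3(Y)|<1$. In particular $EX^3=0$.*

The equations do have solutions, and the constant 1 cannot be lowered. Choose $p<1/2$ so that $N=1/(p(1-p))$ is an integer. Let $X$ be the standardized difference of two independent Bernoulli$(p)$ variables, and let $Y$ be centered binomial$(N,p)$. Then (3.1) holds and $\kappa_3(Y)=\sqrt{1-4/N}$. Another solution has $X$ Laplace and $Y$ infinitely divisible with Lévy density $1/|u|$ on $[-1,1]$.

Formally, (3.1) says $\log M_X(z)=E\log M_Y(zX)$. For nonnegative variables and infinitely divisible $Y$, equations of this form describe the shot noise fixed points of Iksanov and Jurek [10]. Here we can assume neither infinite divisibility nor the existence of $M_X$.

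Put $W=Y-Y'$ and

$$K(z)=\sum_{j\ \mathrm{even}}\kappa_j(Y)\frac{z^j}{j!},\qquad L(z)=\sum_{j\ \mathrm{even}}\kappa_j(X)\frac{z^j}{j!}.$$

Within their discs of convergence, $e^{2K}=M_W$ and $e^{2L}=M_{X-X'}$. If $K$ is entire, then it is nonnegative and increasing on $[0,\infty)$, and

$$(3.2)\qquad \operatorname{Re}K(x+iy)\le K(x).$$

In that case we write $\tau=\liminf_{t\to\infty}t^{-1}\log K(t)$.

The next lemma does not assume (3.1). Its proof combines a reflection argument of Eremenko and Fryntov [6, Lemma 1], who treat $\tau=0$, with the classical coefficient inequalities for typically real functions (Rogosinski [15]).

**LEMMA 3.2.** *Let $Y$ have mean zero, variance one and all moments. Suppose that $K$ is entire and $\tau\le\alpha$, where $0<\alpha<\infty$. Then $K(t)\le Ce^{\alpha|t|}$ for real $t$, and*

$$3\kappa_3(Y)^2\le 2\kappa_4(Y)+\alpha^2.$$

*Proof.* Since $M_W$ is entire, so is $M_Y$, and $M_Y(z)M_Y(-z)=e^{2K(z)}$. Hence $M_Y=e^\Psi$ with $\Psi$ entire and $\Psi(0)=0$. The function $u=\operatorname{Re}\Psi$ satisfies $u(x+iy)\le u(x)\le 2K(x)$. By the Borel–Carathéodory inequality, $|\Psi(z)|\le4rK(r)$ for $|z|\le r-1$.

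Fix $0<s<\pi/\alpha$, numbers $\alpha<a<b<\pi/s$, and $\eta>0$. On $0\le y\le s$ consider the harmonic function

$$u(x+i(2s-y))-u(x+iy)-\eta\cosh(bx)\cos(b(y-s/2)).$$

It is nonpositive for $y=0$ and $y=s$. It is also nonpositive for $x=\pm(r-1-2s)$ whenever $r$ is large and $K(r)\le e^{ar}$, and there are arbitrarily large such $r$. By the maximum principle it is nonpositive in the strip. Letting $\eta\downarrow0$ and then $y\uparrow s$ gives $u_y(x+is)\le0$. Therefore

$$\operatorname{Im}\Psi'(z)\ge0\qquad\text{for }0<\operatorname{Im}z<\pi/\alpha.$$

For real $x$, the function

$$h(\zeta)=\Psi'(x+4\alpha^{-1}\operatorname{artanh}\zeta)=\sum_j h_j\zeta^j$$

thus has real coefficients and nonnegative imaginary part in the upper half of the unit disc. For $r<1$, integrate $1$, $2\cos\theta$ and $4\cos^2\theta$ against the positive measure $(2/\pi)\operatorname{Im}h(re^{i\theta})\sin\theta\,d\theta$ on $[0,\pi]$. The results are $h_1r$, $h_2r^2$ and $h_1r+h_3r^3$. Letting $r\uparrow1$, we obtain

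$$|h_2|\le2h_1,\qquad h_2^2\le h_1(h_1+h_3).$$

Here

$$h_1=\frac{4\Psi''(x)}{\alpha},\qquad h_2=\frac{8\Psi'''(x)}{\alpha^2},\qquad h_3=\frac{4\Psi''(x)}{3\alpha}+\frac{32\Psi''''(x)}{3\alpha^3}.$$

The first inequality reads $|\Psi'''|\le\alpha\Psi''$, which gives the growth bound. The second, at $x=0$, is the asserted cumulant inequality. ∎

**LEMMA 3.3.** *In the setting of Theorem 3.1, if $X$ is unbounded, then $K$ is entire and $\tau\le1$.*

*Proof.* Let $A=\sup\{t:Ee^{t|X|}<\infty\}$.

*Case 1: $A>0$.* The radius of convergence $R$ of $L$ satisfies $0<R\le A$. Since $(EX^j)^{1/j}\to\infty$ along even $j$, (3.1) shows that $K$ is entire. It also gives $L(z)=EK(zX)$ for $|z|<R$, with absolute convergence.

For $r<R$, the function $K(rX)-\operatorname{Re}K(zX)$ is nonnegative and harmonic in $|\operatorname{Re}z|<r$, by (3.2). Its expectation is finite at $z=0$, and so by Harnack's inequality is harmonic in that strip. Hence $L$ continues analytically to $|\operatorname{Re}z|<R$. If $R<A$, then $L=\frac12\log M_{X-X'}$ is also analytic near $\pm R$, leaving no singularity on its circle of convergence. Thus $R=A$.

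If $\tau>1$, then $K(t)\ge e^{\theta|t|}-C$ for some $\theta>1$. It follows that

$$Ee^{\theta t|X|}\le C+L(t)\le C+\log Ee^{t|X|},\qquad 0<t<A.$$

This forces $A=\infty$, and then fails as $t\to\infty$.

*Case 2: $A=0$.* Put $b_j=(E|X|^j/j!)^{1/j}$ and $\bar b_j=\max_{2\le i\le j}b_i$, so that $\bar b_j\to\infty$. Fix $\epsilon>0$ and let $s_j=1/((1+\epsilon)\bar b_j)$. By dominated convergence, $\sum_{i=2}^j(b_is_j)^i\to0$. Cauchy's estimate for $\log(1+\sum_{i=2}^jEX^iz^i/i!)$ on $|z|=s_j$ therefore gives $|\kappa_j(X)|/j!\le s_j^{-j}$ for large $j$.

The sequence $jb_j$ is nondecreasing, because both $(E|X|^j)^{1/j}$ and $j/(j!)^{1/j}$ are. Let $J$ run through the infinitely many indices with $b_J=\bar b_J$. Then $\bar b_j\le jb_j/J$ for $j\ge J$. For all large such $J$, (3.1) yields

$$(3.3)\qquad |\kappa_j(Y)|\le\big((1+\epsilon)j/J\big)^j\qquad\text{for all even }j\ge J.$$

With $\epsilon=1$ this gives $|\kappa_j(Y)|/j!\le(2e/J)^j$ for these $j$. As $J$ is arbitrarily large, $K$ is entire.

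Next we show that $\tau<\infty$. On the disc $|z|\le r:=J/12$, the terms of $K$ of degree at least $J$ have sum at most 1 in modulus. On the imaginary axis $K$ is real and nonpositive. Harnack's inequality for $K(1)-\operatorname{Re}K$ in $|\operatorname{Re}z|<1$ gives $|K(iy)|\le K(1)e^{2|y|}$. So the Taylor polynomial of $K$ of degree $J-1$ is bounded by $1+K(1)e^{2r}$ on $[-ir,ir]$. By Bernstein's bound for a polynomial off an interval, its value at $r$ is at most $(1+\sqrt2)^J$ times this. Hence $K(r)\le e^{Cr}$ and $\tau<\infty$.

Suppose finally that $\tau>1$. By Carathéodory's coefficient inequality, (3.2) and Lemma 3.2, we have $|\kappa_j(Y)|t^j/j!\le2K(t)\le Ce^{\tau t}$ for even $j$ and $t>0$. Taking $t=j/\tau$ gives $|\kappa_j(Y)|\le Cj\tau^j$.

Choose $\epsilon$ with $\tau_1=(1+\epsilon)(1+2\epsilon)<\tau$, and put $t=(1+\epsilon)J/\tau$. Using (3.3) for $J\le j\le(1+2\epsilon)J$, we get

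$$K(t)\le e^{\tau_1t}+C\sum_{j\notin[J,(1+2\epsilon)J]}j\,\frac{(\tau t)^j}{j!}\le Ce^{(\tau-c)t}.$$

The last step is the exponential tail bound for a Poisson variable with mean $(1+\epsilon)J$. Letting $J\to\infty$ contradicts the definition of $\tau$. ∎

Since $\kappa_4(Y)=1-3/EX^4$, the two lemmas give $\kappa_3(Y)^2\le1-2/EX^4<1$. This proves Theorem 3.1 for unbounded $X$. The bounded case is proved in Section 4.

We shall apply the theorem in the following form.

**COROLLARY 3.4.** *Let $B<\infty$. There is no sequence of pairs $(\xi_l,V_l)$ of centered variables with all moments such that $E\xi_l^2=1$, $E\xi_l^4\le B$, $\kappa_3(V_l)\to1$ and*

$$\kappa_j(V_l)E\xi_l^j-\kappa_j(\xi_l)\to0\qquad\text{for every }j\ge2.$$

*Proof.* Let $\xi$ be standardized and let $j\ge4$ be even. The difference $\kappa_j(\xi)-E\xi^j$ is a linear combination of products of at least two moments, whose orders are at least 2 and add up to $j$. Hölder's inequality gives $E|\xi|^i\le(E\xi^j)^{(i-2)/(j-2)}$ for $2\le i\le j$. Therefore

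$$(3.4)\qquad |\kappa_j(\xi)/E\xi^j-1|\le C_j(E\xi^j)^{-2/(j-2)}\le C_j.$$

Suppose that such a sequence exists. By (3.4), each even cumulant of $V_l$ is bounded in $l$. So is each moment of $V_l-V_l'$, and by Jensen's inequality each moment of $V_l$. Along a subsequence, $V_l$ converges in law and with all moments to a standardized $Y$ with $\kappa_3(Y)=1$, and each even moment of $\xi_l$ converges in $[1,\infty]$.

If all these limits are finite, a subsequential limit $X$ of $\xi_l$ satisfies (3.1), contrary to Theorem 3.1. Otherwise (3.4) shows that $\kappa_j(Y)=1$ for all large even $j$. Then $K(z)-\cosh z$ is a polynomial, so $\tau=1$, and Lemma 3.2 gives $\kappa_4(Y)\ge1$. But $\kappa_4(Y)\le1-3/B$. ∎

## 4 Bounded populations

For bounded $X$ the function $M_X$ has zeros, and we use these in place of growth estimates. We show that (3.1) forces $Y$ to be either symmetric or a centered sum of independent Bernoulli variables. Since (3.1) is invariant under scaling of $X$, we normalize in this section by $\operatorname{ess\,sup}|X|=1$.

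**Step 1: an identity for the zeros.** By Hadamard's factorization theorem $M_X$ has zeros, none of them real. Let $R$ be their least modulus. Then $L$ has radius of convergence $R$. So does $K$, because $(EX^j)^{1/j}\to1$ along even $j$. Hence $A=\sup\{t:Ee^{t|Y|}<\infty\}\ge R$, and the strip $S=\{|\operatorname{Re}z|<A\}$ contains a zero of $M_X$.

For each zero $\omega\in S$ of $M_Y$, remove from $S$ the points $t\omega$ with $t$ real and $|t|\ge1$. What remains is open, star-shaped and of full measure in $S$. By (3.1) and analytic continuation from the origin,

$$\log|M_X(z)|=E\log|M_Y(zX)|$$

on this set. The integrand is locally bounded above and the left side is locally integrable, so we may take distributional Laplacians under the expectation. Write $n_X$ and $n_Y$ for the multiplicities of zeros of $M_X$ and $M_Y$. For compact $S_0\subset S$ we obtain

$$(4.1)\qquad \sum_{\zeta\in S_0}n_X(\zeta)=\sum_{\omega\in S}n_Y(\omega)\,P(X\ne0,\ \omega/X\in S_0).$$

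**Step 2: $X$ and $Y$ have finite support.** By (4.1), $M_Y$ has a zero $\omega\in S$. The points $\omega/x$ with $|x|$ near 1 lie in a compact subset of $S$, where $M_X$ has finitely many zeros. Thus $p=P(|X|=1)>0$, and $P(1-\delta<|X|<1)=0$ for some $\delta>0$. With $K$ and $L$ continued along the real axis,

$$pK(t)=L(t)-E\{K(tX);\,|X|\le1-\delta\},\qquad 0\le t<A.$$

If $A$ were finite, the right side would continue $M_W=e^{2K}$ analytically through $A$. This contradicts Landau's theorem that the abscissa of convergence of the Laplace transform of a positive measure is a singular point. So $S=\mathbb C$, and (4.1) shows that the support of $X$ can accumulate only at 0. Moreover $pK(t)\le L(t)\le t$, so $W$ and $Y$ are bounded.

Now $2L''(t)$ and $2K''(t)$ are the variances of the exponentially tilted laws of $X-X'$ and $W$. The endpoints of the support of $X$ are nonzero and hence isolated, so $L''(t)=O(e^{-gt})$ as $t\to\infty$, for some $g>0$. Boundedness of $W$ gives $K''(t)\ge ce^{-C|t|}$. For an atom $x\ne0$ of mass $p_x$ we have $L''(t)\ge p_xx^2K''(xt)$, and therefore $|x|\ge g/C$. Hence $X$ has finite support.

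From now on $x$ ranges over the nonzero atoms of $X$. Identity (4.1) becomes

$$n_X(\zeta)=\sum_xp_x\,n_Y(x\zeta),\qquad \zeta\in\mathbb C.$$

This linear system for the $p_x$ has integer coefficients and a positive solution. It therefore has a positive rational solution $N_x/N$, with $N_x$ and $N$ positive integers. By Hadamard's theorem and the centering of $X$ and $Y$,

$$(4.2)\qquad M_X(z)^N=\prod_xM_Y(xz)^{N_x}.$$

So each $xY$ is an independent summand of a sum of $N$ copies of $X$. In particular $Y$ has finite support. Let $\Gamma$ be the additive group generated by the atoms of $X$, and $\Lambda$ the group generated by the differences of the atoms of $Y$. Then $x\Lambda\subset\Gamma$ for every $x$, and so $\Lambda\Gamma\subset\Gamma$.

**Step 3: a large divisor of $M_X$.** We use factorization of exponential sums, in the manner of Ritt [14]. Let $\mathcal R(\Gamma)$ be the ring of finite sums $\sum a_\lambda e^{\lambda z}$ with real $a_\lambda$ and $\lambda\in\Gamma$. It is a Laurent polynomial ring, so it has unique factorization, and its units are the nonzero monomials. By Hadamard's theorem every nonunit has a zero.

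Assume that $Y$ is not symmetric. Take an atom $y$ of $Y$ and put $f(z)=e^{-yz}M_Y(z)\in\mathcal R(\Lambda)$. Then $f$ has an irreducible factor $U$ such that $U(-z)/U(z)$ is not a unit, since otherwise $Y$ would be symmetric. This $U$ has a zero off the imaginary axis. Otherwise, its coefficients being real, its zeros would be symmetric about 0, and $U(-z)/U(z)$ would be a unit by Hadamard's theorem.

Put $U_x(z)=U(xz)$, which is irreducible in $\mathcal R(x\Lambda)$. We claim that

$$(4.3)\qquad \prod_xU_x\quad\text{divides }M_X\text{ in }\mathcal R(\Gamma).$$

By (4.2) the product divides $M_X^N$, so it suffices to show that it has no repeated irreducible factor.

Let $Q=\sum a_\lambda e^{\lambda z}$ be an irreducible factor of $U_x$ in $\mathcal R(\Gamma)$. The group $\Gamma_x=\Gamma\cap\mathbb Qx\Lambda$ is a direct summand of $\Gamma$, so after multiplying by a unit we may assume $Q\in\mathcal R(\Gamma_x)$. For a character $\chi$, define the twist $Q^\chi=\sum a_\lambda\chi(\lambda)e^{\lambda z}$.

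Let $\operatorname{Nm}Q$ be the product of the twists by the $m$ characters of the finite group $\Gamma_x/x\Lambda$. The map $\operatorname{Nm}$ is multiplicative and takes values in $\mathcal R(x\Lambda)$. On that subring it is the $m$th power. Consequently

$$(4.4)\qquad \operatorname{Nm}Q\ \text{ is a unit times a positive power of }U_x.$$

There are three possible repetitions to exclude.

First, suppose that $Q^2$ divides $U_x$. Then $Q$ divides the derivative $U_x'$. Taking norms shows that $U_x$ divides $(U_x')^m$, and hence divides $U_x'$. This is impossible at a zero of $U_x$.

Second, suppose that $Q$ divides both $U_x$ and $U_{-x}$. By (4.4) their ratio is a unit, contrary to the choice of $U$.

Third, suppose that $Q$ divides $U_x$ and $U_{\tilde x}$ with $|\tilde x|\ne|x|$. Let $\varrho(Q)$ be the supremum of $|\operatorname{Re}z|$ over the zeros of all twists of $Q$ by homomorphisms from $\mathbb R$ to the unit circle, continuous or not. Characters of subgroups extend to $\mathbb R$, so twisting does not change $\varrho$. For a product, $\varrho$ is the maximum over the factors. Thus (4.4) gives $\varrho(Q)=\varrho(U)/|x|$, and likewise $\varrho(Q)=\varrho(U)/|\tilde x|$. But $\varrho(U)>0$, and $\varrho(U)<\infty$ because one term dominates when $|\operatorname{Re}z|$ is large. This contradiction proves (4.3).

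**Step 4: comparison of volumes.** Identify $\Gamma$ with $\mathbb Z^\nu\subset\mathbb R^\nu$. In $\mathbb R^\nu$, let $\Pi$ be the convex hull of the atoms of $X$, and let $Z=\sum_x[0,x]$ be the Minkowski sum of the segments joining them to 0. Then $\Pi\subset Z$, and $Z$ has positive volume.

Let $\ell>0$ be the difference between the largest and smallest exponents of $U$. Multiplication by $\ell$ is an injective endomorphism of $\Gamma$, so its determinant is a nonzero integer. The Newton polytope of a product, that is, the convex hull of its exponents, is the Minkowski sum of those of the factors. By (4.3), $\Pi$ therefore contains a translate of $\sum_x[0,\ell x]$, the image of $Z$ under this endomorphism. Comparing volumes, we find that the determinant is $\pm1$ and that $\Pi=Z$.

The equality $\Pi=Z$ implies that no linear functional is positive at two different atoms. Hence there are exactly two nonzero atoms $a>0>b$, and $\nu=1$. It follows that $\Lambda\subset\mathbb Z$ and $\ell=1$. Up to units, then,

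$$U(z)=e^z+\beta,\qquad M_X(z)=U(az)U(bz),$$

the second identity following from (4.3) by comparing degrees. Here $\beta>0$ because $M_Y$ has no real zeros, and $\beta\ne1$ by the choice of $U$.

Let $\omega$ be a zero of $M_Y$ with $U(\omega)\ne0$. By (4.2), both $\omega/a$ and $\omega/b$ are zeros of $M_X$, so $U(\omega b/a)=U(\omega a/b)=0$. All zeros of $U$ have the same nonzero real part. Hence $b=-a$ and $U(-\omega)=0$.

Thus $f$, as a Laurent polynomial in $e^z$, has no roots other than $-\beta$ and $-1/\beta$. So $Y$ is a centered sum of independent Bernoulli$(p_i)$ variables with $0<p_i<1$, and

$$|\kappa_3(Y)|=\Big|\sum_ip_i(1-p_i)(1-2p_i)\Big|<\sum_ip_i(1-p_i)=1.$$

This completes the proof of Theorem 3.1. ∎

## 5 Lower bounds for arbitrary weights

Since $G$ need not have moments, we must first show that closeness of $H_n^G$ to $H_n^*$ forces (2.1) for truncated weights. This is a converse to the Edgeworth expansion. Converses for sums with a fixed summand distribution go back to Ibragimov [9].

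If $Z$ has characteristic function $\varphi_Z$ and $|\varphi_Z|\ge1/2$ between 0 and $t$, then Taylor's formula and Lyapunov's inequality give

$$(5.1)\qquad \Big|\log\varphi_Z(t)-\sum_{j<l}\kappa_j(Z)\frac{(it)^j}{j!}\Big|\le C_l|t|^lE|Z|^l.$$

All logarithms are continuous and vanish at 0.

Fix $k\ge2$ and a smooth even probability density $\rho$ supported in $[-2,2]$ with variance 2. For functions on $I=[-2k,2k]$ define

$$\Delta f=\int f\,d(\delta_0-\rho)^{*k},\qquad w(v)=\Delta e^{itv}=(1-\hat\rho(v))^k.$$

Then $w(v)\ge c\min(|v|,1)^{2k}$, and $w(v)\sim v^{2k}$ as $v\to0$. Hence $\Delta$ annihilates polynomials of degree less than $2k$, and $\Delta(it)^{2k}=(2k)!$. When $f(0)=0$, $\Delta f$ is the integral of $f$ against a fixed smooth function supported in $I$.

Let $f_G$ and $f_*$ be the characteristic functions of $H_n^G$ and $H_n^*$. Let $Y$ have distribution $G$, and put $W=Y-Y'$. In the next two lemmas we assume that

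$$(5.2)\qquad m_{n,4}\le B,\qquad \epsilon:=\sup_t|H_n^G(t)-H_n^*(t)|\le n^{1-k},$$

and that $n$ is large. Neither the constants nor the required size of $n$ depend on the data or on $G$.

From $m_{n,4}\le B$ we get $\max_i|x_i|/\sqrt n\le(B/n)^{1/4}$. By the Paley–Zygmund inequality, at least $9n/(16B)$ of the $|x_i|$ are at least $1/2$.

**LEMMA 5.1.** *Under (5.2), for each smooth $g$ supported in $I$,*

$$(5.3)\qquad \Big|\int g\,(\log f_G-\log f_*)\,dt\Big|\le C_g\,\epsilon.$$

*Furthermore,*

$$(5.4)\qquad \sum_iE\min(|x_iW|/\sqrt n,1)^{2k}\le Cn^{1-k}m_{n,2k}.$$

*Proof.* By (5.1), $f_*(t)\to e^{-t^2/2}$ uniformly on $I$. Integration by parts on $[-a,a]$ and Chebyshev's inequality for $H_n^*$ give $|f_G-f_*|\le C(a\epsilon+a^{-2})$ on $I$, for $a\ge1$. Hence $|f_G-f_*|\le C\epsilon^{2/3}$, and

$$\log f_G-\log f_*=(f_G-f_*)/f_*+O(\epsilon^{4/3}).$$

Put $h=g/f_*$ and $\hat h(v)=\int e^{itv}h(t)\,dt$. Since $|f_*'|,|f_*''|\le1$, two integrations by parts give $|\hat h'(v)|\le C_g/(1+v^2)$. Then

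$$\Big|\int h\,(f_G-f_*)\,dt\Big|=\Big|\int\hat h'\,(H_n^G-H_n^*)\,dv\Big|\le C_g\epsilon,$$

which proves (5.3).

For (5.4), put

$$Z_i=x_iW/\sqrt n,\qquad q_{i,j}=E\min(|Z_i|,1)^{2j},\qquad \psi_i(t)=E(1-\cos tZ_i).$$

Since $|f_G|^2=\prod_i(1-\psi_i)$, we have $\sum_i\psi_i\le-\log|f_G|^2\le C$ on $I$. Integration against $\rho$ gives $\sum_iq_{i,1}\le C$. Using the indices with $|x_i|\ge1/2$, we get $E\min(|W|/\sqrt n,1)^2\le C/n$. Therefore, on $I$,

$$\psi_i\le Cq_{i,1}\le C(1+x_i^2)/n\le Cn^{-1/2}.$$

Now $-\Delta\psi_i=Ew(Z_i)\ge cq_{i,k}$. To treat the higher powers of $\psi_i$, let $2\le l<k$, let $z_1,\dots,z_l$ be real, and put $u_a=\min(|z_a|,1)$. Then

$$\Big|\Delta\prod_{a=1}^l(1-\cos tz_a)\Big|\le C\,(\max_au_a)^{2(k-l)}\prod_{a=1}^lu_a^2.$$

If the maximum is 1, this follows by bounding the product on $I$. Otherwise expand in powers of $t$: only terms of degree at least $2k$ survive, and each contains the factor $\prod_az_a^2$.

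Taking independent copies of $Z_i$ for the $z_a$, and using the inequalities of Lyapunov and Young, we get for any $\eta>0$

$$|\Delta\psi_i^l|\le Cq_{i,1}^{l-1}q_{i,k-l+1}\le\eta q_{i,k}+C_\eta q_{i,1}^k.$$

Since $\log(1-\psi_i)=-\sum_{l<k}\psi_i^l/l+O(q_{i,1}^k)$, a small choice of $\eta$ yields

$$\Delta\log(1-\psi_i)\ge cq_{i,k}-Cq_{i,1}^k.$$

Sum over $i$. The left side becomes $2\operatorname{Re}\Delta\log f_G$, which is $O(n^{1-k}m_{n,2k})$ by (5.3) and (5.1). The sum $\sum_iq_{i,1}^k$ obeys the same bound, and (5.4) follows. ∎

Because $\sum_ix_i=0$, we may shift $G$ without changing $H_n^G$.

**LEMMA 5.2.** *Assume (5.2), and suppose that $E\min(|W|,T)^{2k}\le C_1$ for some $T\ge(n/B)^{1/4}$. After a shift of $G$, the variable $V=\max(-T,\min(Y,T))$ satisfies $EV=0$, $EV^{2k}\le C$, $P(V\ne Y)\le CT^{-2k}$ and*

$$(5.5)\qquad |m_{n,j}\kappa_j(V)-\kappa_{n,j}|\le Cn^{j/2}\big(T^{-2k}+n^{-k}m_{n,2k}\big),\qquad 2\le j<2k.$$

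*Here $C$ and the required size of $n$ depend only on $k$, $B$ and $C_1$.*

*Proof.* By continuity there is a shift for which $EV=0$. Then $EV^{2k}\le E(V-V')^{2k}\le4^kC_1$, and Markov's inequality bounds $P(V\ne Y)$. Replacing $Y$ by $V$ changes $\log f_G$ by $O(nT^{-2k})$ on $I$. So by (5.1), uniformly on $I$,

$$\log f_G-\log f_*=\sum_{j=2}^{2k-1}n^{1-j/2}\big(m_{n,j}\kappa_j(V)-\kappa_{n,j}\big)\frac{(it)^j}{j!}+O\big(nT^{-2k}+n^{1-k}m_{n,2k}\big).$$

Apply (5.3) with smooth functions dual to the monomials of degree less than $2k$. ∎

**Proof of Theorem 2.1.** Assume (5.2) and take $T=(n/B)^{1/4}$. Since $|x_i|T/\sqrt n\le1$, we have

$$\min(|x_iW|/\sqrt n,1)\ge|x_i|n^{-1/2}\min(|W|,T)\qquad\text{and}\qquad n^{-k}m_{n,2k}\le T^{-2k}.$$

Thus (5.4) verifies the hypothesis of Lemma 5.2, and the right side of (5.5) is at most $C_{k,B}\,n^{(j-k)/2}$.

Suppose that the first assertion is false. Then for every $k$ there are data sets with arbitrarily large $n$, and distributions $G$, which satisfy (5.2) and $|m_{n,3}|\ge n^{-2}$. Choose one with $n=n_k\ge k$ so large that the corresponding variable $V_k$ satisfies

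$$|m_{n,j}\kappa_j(V_k)-\kappa_{n,j}|\le n^{-3},\qquad 2\le j\le k-8.$$

Since $\kappa_{n,3}=m_{n,3}$, this gives $\kappa_3(V_k)\to1$ as $k\to\infty$. If $\xi_k$ has the empirical distribution of the $x_i$, the pairs $(\xi_k,V_k)$ contradict Corollary 3.4.

For the second assertion it remains to show that $P(|m_{n,3}|\ge n^{-2})\to1$. Assume $X_1$ is standardized. Then

$$n\sigma_n^3m_{n,3}=\sum_i(X_i^3-3X_i)-3\bar X_n\sum_i(X_i^2-1)+2n\bar X_n^3,$$

and the last two terms are bounded in probability. Unless $X_1^3-3X_1=0$ almost surely, the modulus of the first sum tends to infinity in probability. This is trivial for constant summands, and otherwise follows from the Kolmogorov–Rogozin concentration inequality (Petrov [13]).

In the remaining case $X_1\in\{0,\pm\sqrt3\}$, $EX_1^3=0$ and $EX_1^4=3$. Then $nm_{n,3}$ converges in law to a product of two independent nondegenerate normal variables, which has no atom at 0. ∎

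**Proof of Theorem 2.2(b).** Almost surely, the empirical distribution of the $x_i$ converges weakly, together with its moments up to order $2k$, to the law of the standardized $X_1$. Fix such a sample sequence. Suppose that along a subsequence there are distributions $G_n$, of variables $Y_{(n)}$, for which $\epsilon=o(n^{1-k})$.

Since $m_{n,2k}$ is now bounded, (5.4) restricted to $|x_i|\ge1/2$ allows $T=\sqrt n$ in Lemma 5.2. Let $V_n$ be the resulting variables. By (5.5) and $m_j\ne0$, we have $\kappa_j(V_n)\to\gamma_j$ for $j<2k$. Along a further subsequence, $V_n$ and $Y_{(n)}$ converge in law to a variable $V$ with $EV^{2k}<\infty$ and $EV^j=y_j$ for $j<2k$.

Put $\delta_i(t)=Ee^{itx_iY_{(n)}/\sqrt n}-1$ and $v_i=(1+|x_i|)/\sqrt n$, so that $\max_iv_i\to0$. Uniformly on $I$,

$$\delta_i(t)=\sum_{j=2}^{2k-1}EV_n^j\,\frac{(itx_i/\sqrt n)^j}{j!}+O(v_i^{2k}).$$

Consequently

$$\log(1+\delta_i)-\delta_i=\sum_{j=2}^{2k}\big(\kappa_j(V_n)-EV_n^j\big)\frac{(itx_i/\sqrt n)^j}{j!}+O(v_i^{2k+1}).$$

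Applying $\Delta$ and summing over $i$ gives

$$n^{k-1}\Delta\log f_{G_n}=\frac1n\sum_iE\,n^kw(x_iY_{(n)}/\sqrt n)+m_{n,2k}\big(\kappa_{2k}(V_n)-EV_n^{2k}\big)+o(1).$$

The functions $n^kw(v/\sqrt n)$ are nonnegative and tend to $v^{2k}$ locally uniformly. By Fatou's lemma, the first term has lower limit at least $m_{2k}EV^{2k}$. The bracket in the second term involves only moments of order below $2k$, so that term converges to $m_{2k}(\kappa_{2k}(V)-EV^{2k})$.

On the other hand, (5.3) and (5.1) with $l=2k+1$ show that the left side converges to $\kappa_{2k}$. Hence $\kappa_{2k}(V)\le\gamma_{2k}$, that is, $EV^{2k}\le y_{2k}$. The matrix $(y_{i+j})_{0\le i,j\le k}$ is therefore the moment matrix of $V$ with a nonnegative number added to its last diagonal entry. It is nonnegative definite, contrary to $D_k<0$. ∎

## 6 A weighted bootstrap with the optimal rate

We use the Gauss quadrature theorem (Akhiezer [1]). If $s_0=1$ and $(s_{i+j})_{0\le i,j<k}$ is positive definite, then for any $s_{2k-1}$ there is a $k$-point distribution with moments $s_0,\dots,s_{2k-1}$. Its atoms are the zeros of the $k$th orthogonal polynomial and depend continuously on these moments.

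Given the data and a small $\delta>0$, let $Y^0$ have the $k$-point distribution whose first $2k-1$ cumulants are

$$0,\quad 1-\delta,\quad \kappa_{n,3}/m_{n,3},\quad\dots,\quad\kappa_{n,2k-1}/m_{n,2k-1}.$$

Draw the weights as independent copies of

$$(6.1)\qquad Y=Y^0+\sqrt\delta\,Z,$$

where $Z$ is standard normal and independent of $Y^0$.

**Proof of Theorem 2.2(a).** Since $D_1,\dots,D_{k-1}>0$, we can fix $\delta$ so small that the cumulants $0,1-\delta,\gamma_3,\dots,\gamma_{2k-2}$ give a positive definite moment matrix. Almost surely, $Y^0$ then exists for all large $n$ and is bounded uniformly in $n$.

The weights (6.1) satisfy (2.1) for $2\le j<2k$. Also $|f_G(t)|\le e^{-\delta t^2/2}$, and $H_n^G$ has a density bounded by $(2\pi\delta)^{-1/2}$. By (5.1),

$$|f_G(t)-f_*(t)|\le Cn^{1-k}t^{2k}e^{-\delta t^2/2},\qquad |t|\le\log n.$$

For $|t|\le c\sqrt n$ we have $|f_*(t)|\le e^{-t^2/4}$, because the third absolute sample moments are bounded.

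For larger $t$, note that the empirical characteristic function of the $X_i$ converges to that of $F$ uniformly on $[-n^k,n^k]$, almost surely. This follows from Hoeffding's inequality on a grid of mesh $1/n$, the Borel–Cantelli lemma, and the Lipschitz bound $n^{-1}\sum_i|X_i|=O(1)$. Cramér's condition then gives $|f_*(t)|\le\theta^n$ for $c\sqrt n\le|t|\le n^k$, with some $\theta<1$.

Esseen's smoothing inequality [13] now yields

$$d_n\le C\int_{-n^k}^{n^k}\frac{|f_G(t)-f_*(t)|}{|t|}\,dt+Cn^{-k}=O(n^{1-k}).\qquad∎$$

**Proof that every $k$ occurs.** For $k=2$, take a slightly asymmetric two-point distribution and convolve it with a normal distribution of small variance. Then $m_3\ne0$ and $m_4<3/2$.

For $k\ge3$, start from the Gamma distribution with shape $a$ and scale 1. Its $j$th cumulant is $a(j-1)!$. Its $j$th central moment is $a(j-1)!+O(a^2)$, and is strictly larger than the cumulant when $j\ge4$. Thus $\gamma_j\to1$ as $a\to0$, for each $j\ge2$. The limits are the cumulants of a centered Poisson(1) variable, whose moment determinants are all positive. Fix $a$ so small that $D_1,\dots,D_{k-1}>0$.

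Keep the standardized moments up to order $2k-2$, and replace $m_{2k-1}$ by $\eta\ne0$. As in (6.1), some normal mixture $F$ has these moments, and it satisfies Cramér's condition. For this $F$ we have $\kappa_{2k-1}=\eta-c_0$, with $c_0>0$ independent of $\eta$. Hence $|y_{2k-1}|\to\infty$ as $\eta\to0$. Meanwhile $y_{2k}$ stays bounded, because it does not involve $\gamma_{2k-1}$ and $\gamma_{2k}$ is bounded by (3.4). Therefore

$$D_k=-D_{k-2}\,y_{2k-1}^2+O(|y_{2k-1}|)<0$$

for small $\eta$, while $D_1,\dots,D_{k-1}$ are unchanged. ∎

We close with the exponential distribution, a member of the Gamma family used for the simulations in [7]. Its central moments of orders 2 to 8 are $1,2,9,44,265,1854,14833$, so

$$(\gamma_2,\dots,\gamma_8)=\Big(1,\ 1,\ \frac23,\ \frac6{11},\ \frac{24}{53},\ \frac{40}{103},\ \frac{720}{2119}\Big).$$

These give $D_2=5/3$, $D_3\approx0.454$ and $D_4\approx-790$, and Theorem 2.2 applies with $k=4$. For exponential data, weights from a mixture of four normal distributions almost surely come within $O(n^{-3})$ of Efron's bootstrap, and no iid weights improve on this order.
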